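# FRACGRAD: The Optimal Exponent of Acceleration under Quadratic Growth in an Unknown Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Restarted stochastic subgradient methods converge at rate $O(1/T)$ under quadratic growth, but their complexity is linear in the condition number. We determine how far this can be improved for a non-smooth convex function that lies within a factor $\beta$ of an *unknown* quadratic. The optimal dimension-free exponent of the condition number is $1/\alpha$, where

$$\alpha=1+\tfrac{2}{\pi}\arcsin\big(\beta^{-1/2}\big).$$

It moves continuously from the accelerated value $1/2$ at $\beta=1$ to the unaccelerated value $1$ as $\beta\to\infty$. It is attained by a restarted method (FRACGRAD) that replaces the sum of past subgradients with a fractional sum. A variant also attains the statistical term of a method that knows the quadratic, up to a factor depending only on $\beta$. A lower bound for all randomized algorithms matches both terms, the first up to logarithms. The exponent is the same for exact and stochastic subgradients.

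## 1. Introduction

Adaptive gradient methods try to exploit a geometry that is not given to them. ADAGRAD (Duchi et al., 2011) adapts to the coordinate-wise scale of the gradients. SADAGRAD (Chen et al., 2018) restarts it to obtain an $O(1/T)$ rate under a second-order growth condition, without smoothness. In that analysis the growth of the objective enters through one number $\lambda$, and the worst-case complexity is proportional to $1/\lambda$, even when the objective is flat in only a few directions.

For least squares much more is possible. Without knowing the Hessian, one can take a square root of the condition number and remove it from the $1/T$ term (Jain et al., 2018). That proof relies on the gradient being linear. We ask how much of the gain survives when only the *growth* of the objective is quadratic. Consider

$$\min_{\mathbf w\in\mathbb R^d}F(\mathbf w),\tag{1}$$

where $F$ is convex, possibly non-smooth, and has minimum $F_*=F(\mathbf w_*)$. We assume that for some unknown matrix $H\succeq\lambda I$, with $\lambda>0$, and all $\mathbf w$,

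$$\tfrac12\|\mathbf w-\mathbf w_*\|_H^2\le F(\mathbf w)-F_*\le\tfrac\beta2\|\mathbf w-\mathbf w_*\|_H^2.\tag{2}$$

Thus $H$ describes how elongated the level sets are, and $\beta\ge1$ describes how far they are from ellipsoids. An oracle returns $\mathbf g(\mathbf w)$, using fresh randomness at each call, with $\mathrm E\,\mathbf g(\mathbf w)\in\partial F(\mathbf w)$ and

$$\mathrm E\|\mathbf g(\mathbf w)\|_2^2\le L\big(\|\mathbf w-\mathbf w_*\|_H^2+\sigma^2\big),\qquad \mathrm E\|\mathbf g(\mathbf w)\|_{H^{-1}}^2\le\tilde\kappa\big(\|\mathbf w-\mathbf w_*\|_H^2+\sigma^2\big).\tag{3}$$

Following Jain et al. (2018), we call $\kappa=L/\lambda$ the condition number and $\tilde\kappa$ the statistical condition number. We may assume $1\le\tilde\kappa\le\kappa$. Define

$$\alpha=\alpha(\beta)=1+\tfrac2\pi\arcsin\big(\beta^{-1/2}\big),\qquad\Gamma=\tilde\kappa^{\,1-1/\alpha}\kappa^{1/\alpha}.$$

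Let $\epsilon_0$ bound the initial gap, and let $\epsilon\le\epsilon_0/2$ be the target accuracy. Our contributions are as follows.

- We propose FRACGRAD, which halves the error every $\widetilde O_\beta(\Gamma)$ iterations down to the noise level and then converges at rate $O(1/T)$. Polynomial acceleration is therefore possible for every finite $\beta$, without smoothness or strong convexity.
- We give a variant with complexity $\widetilde O_\beta(\Gamma)\log(\epsilon_0/\epsilon)+O_\beta(\tilde\kappa\sigma^2/\epsilon)$. The second term does not involve $\kappa$ or $d$, and is optimal even when $H$ is known.
- We prove that every randomized algorithm needs $\Omega_\beta(\Gamma\log(\epsilon_0/\epsilon)+\tilde\kappa\sigma^2/\epsilon)$ oracle calls when $d$ is large and $\epsilon$ is small.

Here $\widetilde O$ hides powers of $\log(\kappa/\tilde\kappa)$, and the subscript allows constants that depend on $\beta$.

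## 2. Related Work

Restarting under quadratic growth is used in Epoch-GD (Hazan & Kale, 2011) and SADAGRAD (Chen et al., 2018). Both allow constraints and need only one-sided growth, but measure it by a scalar. MetaGrad (van Erven & Koolen, 2016) maintains a full matrix and pays a factor $d$. Averaged SGD attains the optimal statistical term asymptotically (Polyak & Juditsky, 1992). Finite-sample results of this kind (Frostig et al., 2015; Jiang & Pananjady, 2026) assume smoothness and regularity of the Hessian.

The closest upper bound is the time constant $\widetilde O(\sqrt{\kappa\tilde\kappa})$ of Jain et al. (2018) for least squares, which corresponds to $\beta=1$. Chen et al. (2026) obtain acceleration for generalized linear prediction by using the feature vectors. Our methods see only a black-box subgradient oracle.

When growth is bounded only in the Euclidean norm, the known results exclude acceleration (Goujaud et al., 2022; Guille-Escuret et al., 2022). Linear convergence is available for piecewise smooth functions, with a dependence on the number of pieces (Zhang & Sra, 2025). Condition (2) restricts neither the number of pieces nor the orientation of $H$. The exponents strictly between $1/2$ and $1$ that it produces appear to be new in convex optimization under growth conditions.

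Several of our tools are classical.

- A fractional integrator has a phase margin independent of the gain (Bode, 1945). We combine this with the small-gain argument of Zames (1966). See Lessard et al. (2016) and Gannot (2022) for control-theoretic analyses of gradient methods.
- Yarotsky (2025) uses long-memory iterations of the same type for quadratics with power-law spectra. Angle-dependent rates also occur for nonsymmetric linear systems (Beckermann et al., 2005).
- Section 5 uses the tree argument of James (1972).
- The lower bound combines the chain of Nesterov (2004) with the angle estimate of Helson & Szegő (1960). To handle randomization it uses random rotations (Woodworth & Srebro, 2016) and a wall in the spirit of Bubeck et al. (2019).

## 3. Preliminaries and Fractional SGD

Write $\|\mathbf y\|_A^2=\mathbf y^\top A\mathbf y$. For a random vector, write $|\mathbf y|_A=(\mathrm E\|\mathbf y\|_A^2)^{1/2}$. The algorithms are given the scalars $\beta,\lambda,L,\tilde\kappa,\sigma,\epsilon_0$, but not $H$. Complexity means the number of oracle calls.

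Put $s=\sqrt{1-1/\beta}$, so that $s=\sin(\pi\alpha/2)$. The following lemma, a variant of an inequality in Goujaud et al. (2022), says that every subgradient is a linear function of the error, up to a relative perturbation of size $s$.

**Lemma 1.** *Under (2), every $\mathbf g\in\partial F(\mathbf w)$ satisfies*

$$\|\mathbf g/\beta-H(\mathbf w-\mathbf w_*)\|_{H^{-1}}\le s\|\mathbf w-\mathbf w_*\|_H.$$

*In particular, $\|\mathbf g\|_{H^{-1}}\le2\beta\|\mathbf w-\mathbf w_*\|_H$. If (3) also holds, then $H\preceq4LI$.*

We sum the subgradients to an order $\theta$ slightly below $\alpha$. Set

$$\chi=\frac\kappa{\tilde\kappa},\quad\Lambda=2+\log\chi,\quad\theta=\alpha-\frac{\alpha-1}\Lambda,\quad\gamma=\sin\frac{\pi\theta}2-s,\quad s_1=s+\frac\gamma2,\quad\Gamma_\theta=\tilde\kappa\chi^{1/\theta}.$$

As checked in Supplement A, these satisfy

$$\Gamma_\theta\le e\Gamma,\qquad\frac1{2\beta\Lambda}\le\gamma\le1,\qquad s_1\le1-\frac1{8\beta}.\tag{4}$$

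Let $c_0=1$ and $c_j=c_{j-1}(j+\theta-1)/j$, so that $\sum_jc_j\zeta^j=(1-\zeta)^{-\theta}$. Algorithm 1 would be ordinary SGD if $\theta$ were $1$. Its input $\mathbf b$ is zero until Section 5.

> **Algorithm 1** FSGD$(\mathbf w_0,\mathbf b,\delta_1,\delta_2)$
>
> 1. Set $\eta=\delta_2^{2\theta}/(L\tilde\kappa^{\theta-1})$ and $n=\lceil\Gamma_\theta/(\delta_1\delta_2)^2\rceil$.
> 2. For $t=0,\dots,n-1$, query $\mathbf g_t=\mathbf g(\mathbf w_t)$ and let $\mathbf w_{t+1}=\mathbf w_0-\eta\sum_{j=0}^tc_{t-j}(\mathbf g_j/\beta-\mathbf b)$.
> 3. Output $\overline{\mathbf w}=\frac1n\sum_{t=0}^{n-1}\mathbf w_t$.

**Proposition 1.** *Assume (2) and (3). If $\mathbf b=0$, $\delta_1>0$ and $0<\delta_2\le\gamma/4$, then*

$$|\overline{\mathbf w}-\mathbf w_*|_H\le\frac4\gamma\big(\delta_1|\mathbf w_0-\mathbf w_*|_H+\delta_2\sigma\big).$$

**Remark:** On a quadratic, the iteration amplifies perturbations by at most about $1/\sin(\pi\theta/2)$, whatever the eigenvalue. By Lemma 1, the departure of $F$ from a quadratic is a perturbation of relative size $s$. The product is below one exactly when $\theta<\alpha$.

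## 4. Restarted Fractional Stochastic Gradient Method (FRACGRAD)

As in SADAGRAD, each stage runs the sub-routine from the averaged output of the previous stage. We read $R/0$ as $\infty$.

> **Algorithm 2** FRACGRAD$(\mathbf w^0,\epsilon_0,\epsilon)$
>
> 1. Set $K=\lceil\log_4(\beta\epsilon_0/\epsilon)\rceil$ and $R_k=2^{-k}\sqrt{2\epsilon_0}$.
> 2. For $k=1,\dots,K$, let $\mathbf w^k=\mathrm{FSGD}\big(\mathbf w^{k-1},0,\frac\gamma{16},\frac\gamma{16}\min\{1,R_{k-1}/\sigma\}\big)$.
> 3. Output $\mathbf w^K$.

**Theorem 1.** *Assume (2), (3) and $F(\mathbf w^0)-F_*\le\epsilon_0$. Algorithm 2 achieves $\mathrm E[F(\mathbf w^K)-F_*]\le\epsilon$ with*

$$O\Big(\beta^4\Lambda^4\,\Gamma\Big(\log\frac{\beta\epsilon_0}\epsilon+\frac{\beta\sigma^2}\epsilon\Big)\Big)$$

*oracle calls.*

For restarted SGD, the corresponding bound has $\kappa$ in place of $\Gamma$. Some values of the exponent are:

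| $\beta$ | $1$ | $4/3$ | $2$ | $4$ | $\to\infty$ |
|---|---|---|---|---|---|
| $1/\alpha$ | $1/2$ | $3/5$ | $2/3$ | $3/4$ | $\to1$ |

First, suppose that the subgradients are exact and $\lambda I\preceq H\preceq\chi\lambda I$. By Lemma 1, (3) holds with $\sigma=0$, $\tilde\kappa=4\beta^2$ and $L=4\beta^2\chi\lambda$. Thus any convex function within a factor $2$ of a quadratic with condition number $\chi$, in the sense of (2), can be minimized with $\widetilde O(\chi^{2/3})\log(\epsilon_0/\epsilon)$ subgradients.

Second, consider linear prediction, $F(\mathbf w)=\mathrm E\,\ell(\mathbf a^\top\mathbf w,y)$, with a convex and possibly non-smooth loss. Suppose that, given $\mathbf a$, predicting $\mathbf a^\top\mathbf w_*+t$ has excess risk between $t^2/2$ and $\beta t^2/2$. Suppose also that the loss derivative there has second moment at most $C(t^2+\sigma^2)$. Then (2) and (3) hold with

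$$H=\mathrm E[\mathbf a\mathbf a^\top],\qquad L=C\sup\|\mathbf a\|_2^2,\qquad\tilde\kappa=C\sup\|\mathbf a\|_{H^{-1}}^2.$$

The exponent depends only on the scalar prediction problem. Rare or correlated features affect only $\kappa$ and $\tilde\kappa$.

Finally, $\beta$ and $\tilde\kappa$ are invariant under linear changes of variables. Any fixed diagonal rescaling, such as one estimated by ADAGRAD, can be applied first and changes only $\kappa$.

## 5. A Self-Preconditioned Variant of FRACGRAD

The statistical term in Theorem 1 is $\Gamma\sigma^2/\epsilon$, whereas a method that knows $H$ achieves $\tilde\kappa\sigma^2/\epsilon$. To close this gap, we use $F$ as its own preconditioner.

To apply $H^{-1}$ approximately to a vector $\mathbf z$, we magnify $\mathbf z$ until it dominates the noise, run Algorithm 1 with it as the input $\mathbf b$, and shrink the result. The cost does not depend on the current accuracy. With $\nu=1/(400\beta)$, $\delta=10^{-4}\gamma^3\nu^2$ and $M=(1+\sigma/R)/\nu$, define

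$$\mathrm{PRE}(\mathbf z;\mathbf w_0,R)=\big(\mathrm{FSGD}(\mathbf w_0,M\mathbf z,\delta,\delta)-\mathbf w_0\big)/M.$$

**Proposition 2.** *Assume (2) and (3). Let $\mathbf z$ and $\mathbf w_0$ be square-integrable and determined before the call, with $|\mathbf w_0-\mathbf w_*|_H\le R$. Computing $\mathbf p=\mathrm{PRE}(\mathbf z;\mathbf w_0,R)$ takes $O_\beta(\Lambda^{12}\Gamma)$ oracle calls, and*

$$|\mathbf p|_H\le9\beta\max\{|\mathbf z|_{H^{-1}},R/16\}.$$

*If $|\mathbf z|_{H^{-1}}\ge R/16$, then also $\mathrm E\langle\mathbf z,\mathbf p\rangle\ge\frac13|\mathbf z|_{H^{-1}}^2$.*

**Remark:** Since $F$ is non-smooth, a step along a preconditioned subgradient need not decrease it. Since PRE is nonlinear, it does not supply a quadratic potential either. We therefore collect several directions and let ADAGRAD choose their coefficients.

Let $B=6144\beta^{3/2}$ and $D=\lceil10^8\beta^5\rceil$, and let $c_\beta$ be a sufficiently large constant. Write $I_k=\{k-2^j+1,\dots,k\}$, where $2^j$ is the largest power of two dividing $k$. Write $\mathbf z_I$ for the mean of $(\mathbf z_i)_{i\in I}$.

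> **Algorithm 3** STAGE$(\mathbf w_0,R)$
>
> 1. Set $m=\lceil c_\beta\tilde\kappa(1+\sigma^2/R^2)\rceil$.
> 2. For $k=1,\dots,2^D$:
>    - Run $m$ steps of diagonal ADAGRAD on $a\mapsto F(\mathbf w_0-\sum_{i<k}a_i\mathbf p_i)$ over $[-B,B]^{k-1}$. For $k=1$, every query is at $\mathbf w_0$.
>    - Let $\overline{\mathbf w}_k$ and $\mathbf z_k$ be the means of the $m$ query points and oracle answers in $\mathbb R^d$.
>    - Let $\mathbf p_k=\mathrm{PRE}(\mathbf z_{I_k};\mathbf w_0,R)$.
> 3. Output $\overline{\mathbf w}_{2^D}$.

**Theorem 2.** *Under the assumptions of Theorem 1, replace the update in Algorithm 2 by $\mathbf w^k=\mathrm{STAGE}(\mathbf w^{k-1},R_{k-1})$. Then $\mathrm E[F(\mathbf w^K)-F_*]\le\epsilon$, and the number of oracle calls is*

$$O_\beta\Big(\Lambda^{12}\,\Gamma\log\frac{\epsilon_0}\epsilon+\frac{\tilde\kappa\sigma^2}\epsilon\Big).$$

**Remark:** The cost of not knowing $H$ is thus additive, and logarithmic in $1/\epsilon$. The hidden constant is $\exp(O(\beta^5))$ and very large, so this theorem is a statement about oracle complexity. The constants of Theorem 1 are polynomial in $\beta$.

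## 6. A Matching Lower Bound

Proposition 1 uses convexity only through Lemma 1, and Algorithm 1 is a fixed linear recursion. Nevertheless, no algorithm achieves a better exponent.

**Theorem 3.** *Let $\beta>1$, $\tilde\kappa\ge4\beta^2$ and $\chi\ge4$. For every $T\ge1$ and every randomized algorithm making $T$ oracle calls, there are a dimension $d$, a convex $F$ and an oracle satisfying (2), (3) and $F(0)-F_*\le\epsilon_0$ such that the output $\widehat{\mathbf w}$ satisfies*

$$\mathrm E[F(\widehat{\mathbf w})-F_*]\ge\max\Big\{\frac{\epsilon_0}{8\beta\chi}\exp\Big(-\frac{64\beta^2T}\Gamma\Big),\ \min\Big\{\frac{\epsilon_0}4,\frac{\tilde\kappa\sigma^2}{32T}\Big\}\Big\}.$$

*When $\tilde\kappa=4\beta^2$, the first bound holds with exact subgradients and $\lambda I\preceq H\preceq\chi\lambda I$.*

**Remark:** For $\epsilon\le\epsilon_0/(8\beta\chi)^2$, Theorems 2 and 3 identify the dimension-free minimax complexity as

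$$\tilde\kappa^{\,1-1/\alpha}\kappa^{1/\alpha}\log\frac{\epsilon_0}\epsilon+\frac{\tilde\kappa\sigma^2}\epsilon,$$

up to constants depending on $\beta$ and a power of $\Lambda$ in the first term. The hard function is essentially the largest squared norm among a nested family of oblique projections. Nesting forces the algorithm to find directions one at a time, and the norms of the projections determine $\beta$.

## 7. Conclusion

Under two-sided quadratic growth in an unknown metric, the distance of the objective from a quadratic determines how much acceleration is possible. Fractional summation attains the optimal exponent, and self-preconditioning attains the optimal order of the statistical term. Our results concern unconstrained problems with known scalar parameters, and the lower bound needs a large dimension. Constraints, parameter-free versions and the optimal dependence of the constants on $\beta$ remain open.

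# Supplement

## A. Proofs of Lemma 1 and (4)

Let $\mathbf x=\mathbf w-\mathbf w_*$. For every $\mathbf y$, convexity and (2) give

$$\tfrac\beta2\|\mathbf y\|_H^2\ge F(\mathbf w_*+\mathbf y)-F_*\ge\tfrac12\|\mathbf x\|_H^2+\langle\mathbf g,\mathbf y-\mathbf x\rangle.$$

Taking $\mathbf y=H^{-1}\mathbf g/\beta$ yields $\langle\mathbf g,\mathbf x\rangle\ge\frac12\|\mathbf x\|_H^2+\frac1{2\beta}\|\mathbf g\|_{H^{-1}}^2$. Expanding $\|\mathbf g/\beta-H\mathbf x\|_{H^{-1}}^2$ proves the first claim, and the triangle inequality gives the second.

Now let $\mathbf x$ be an eigenvector of $H$ with eigenvalue $h$ and length $t$. The last inequality gives $\|\mathbf g\|_2\ge ht/2$ for every subgradient. By (3), $h^2t^2/4\le L(ht^2+\sigma^2)$. Letting $t\to\infty$ gives $h\le4L$.

For (4), first note that $1/\theta-1/\alpha\le1/\Lambda$, so $\Gamma_\theta\le e\Gamma$. Concavity of $x\mapsto\sin(\pi x/2)$ on $[1,\alpha]$ gives $\gamma\ge(1-s)/\Lambda\ge1/(2\beta\Lambda)$. Finally, let $\varphi=\arcsin\beta^{-1/2}$. Since $\theta\ge(1+\alpha)/2$,

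$$1-s_1\ge1-\cos(\varphi/2)\ge\tfrac12\sin^2(\varphi/2)\ge\tfrac18\sin^2\varphi=1/(8\beta).\qquad\square$$

## B. Proofs of Proposition 1 and Theorem 1

We allow a general $\mathbf b$, determined before the run, and assume $\delta_2\le\gamma/4$. Put $\mathbf x_t=H^{1/2}(\mathbf w_t-\mathbf w_*)$ and $\mathbf v=H^{-1/2}\mathbf b$. By Lemma 1,

$$\beta^{-1}H^{-1/2}\mathbf g_t=\mathbf x_t+\mathbf e_t+\boldsymbol\xi_t,\qquad\|\mathbf e_t\|_2\le s\|\mathbf x_t\|_2,$$

where $(\boldsymbol\xi_t)$ is a martingale difference sequence.

Give random sequences of length $n$ the Hilbert norm $|\mathbf y|^2=\frac1n\sum_{t<n}\mathrm E\|\mathbf y_t\|_2^2$. Identify a random vector with a constant sequence. Let $\Pi$ denote time averaging, which is the orthogonal projection onto constant sequences. All norms below are finite by (3) and induction on $t$.

As power series modulo $\zeta^n$, the update reads

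$$(\mathbf x-\mathbf v)(\zeta)=\frac{\mathbf x_0-\mathbf v}{1-\zeta}-\frac{\eta H\zeta}{(1-\zeta)^\theta}(\mathbf x-\mathbf v+\mathbf e+\boldsymbol\xi)(\zeta).$$

Solving this equation gives

$$\mathbf x=\mathbf v+(I-\Psi)(\mathbf x_0-\mathbf v)-\Psi\mathbf e-\Psi\boldsymbol\xi.\tag{5}$$

Here $\Psi$ is a causal convolution. On an eigenspace of $\eta H$ with eigenvalue $\ell$, its generating function is

$$\psi(\zeta)=\frac{\ell\zeta}{(1-\zeta)^\theta+\ell\zeta}.$$

**Lemma 2.** *The following bounds hold.*

(a) $\|\Psi\|\le1/s_1$.

(b) $\|(I-\Psi)\Pi\|\le\delta_1/s_1$ and $\|\Pi(I-\Psi)\|\le\delta_1/s_1$.

(c) $|\Psi\boldsymbol\xi|\le(\delta_2/s_1)(|\mathbf x|+\sigma)$.

*Proof.* Let $\omega=\ell^{1/\theta}$. Since $\lambda I\preceq H\preceq4LI$ and $\tilde\kappa\ge1$,

$$\delta_2^2/\Gamma_\theta\le\omega\le4\delta_2^2\le\gamma/2.$$

For $|\zeta|\le1$, put $r=\max\{\omega,|1-\zeta|\}$. The argument of $(1-\zeta)^\theta$ has modulus at most $\pi\theta/2\in[\pi/2,\pi)$. Hence $|(1-\zeta)^\theta+\ell|\ge r^\theta\sin(\pi\theta/2)$. Also $\ell|1-\zeta|\le\omega r^\theta$. Therefore

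$$|(1-\zeta)^\theta+\ell\zeta|\ge\big(\sin(\pi\theta/2)-\omega\big)r^\theta\ge s_1r^\theta.$$

So $\psi$ is analytic in the unit disc and continuous on its closure, with

$$|\psi(\zeta)|\le\frac\omega{s_1r}\le\frac1{s_1},\qquad\Big|\frac{1-\psi(\zeta)}{1-\zeta}\Big|\le\frac1{s_1r}.$$

Parseval's identity gives (a).

Since $|1-e^{i\vartheta}|\ge2|\vartheta|/\pi$ for $|\vartheta|\le\pi$, the mean of $r^{-2}$ on the unit circle is at most

$$\tfrac12\int_0^\infty\max\{\omega,x\}^{-2}\,dx=1/\omega.$$

Thus $\|(I-\Psi)\Pi\|^2\le\max_\ell1/(s_1^2n\omega)\le\delta_1^2/s_1^2$. The coefficient matrices of $\Psi$ are symmetric, so $\Psi^*$ is $\Psi$ conjugated by time reversal. Time reversal fixes constant sequences, which gives the second half of (b).

The same integral shows that the squared coefficients of $\psi$ sum to at most $\omega/s_1^2$. By orthogonality of martingale differences,

$$|\Psi\boldsymbol\xi|^2\le\frac1{s_1^2n}\sum_{t<n}\mathrm E\big[\boldsymbol\xi_t^\top(\eta H)^{1/\theta}\boldsymbol\xi_t\big].$$

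Hölder's inequality and (3) give

$$\mathrm E[\boldsymbol\xi_t^\top H^{1/\theta}\boldsymbol\xi_t]\le(\mathrm E\|\boldsymbol\xi_t\|_2^2)^{1-1/\theta}(\mathrm E\|\boldsymbol\xi_t\|_H^2)^{1/\theta}\le\tilde\kappa^{1-1/\theta}L^{1/\theta}(\mathrm E\|\mathbf x_t\|_2^2+\sigma^2).$$

Since $\tilde\kappa^{1-1/\theta}(\eta L)^{1/\theta}=\delta_2^2$, this proves (c). $\square$

**Proof of Proposition 1.** Apply Lemma 2 to (5), using $|\mathbf e|\le s|\mathbf x|$ and $s_1-s-\delta_2\ge\gamma/4$. This gives

$$\tfrac\gamma4|\mathbf x|\le|\mathbf v|+\delta_1|\mathbf x_0-\mathbf v|+\delta_2\sigma.\tag{6}$$

Set $\mathbf v=0$ and use $|\Pi\mathbf x|\le|\mathbf x|$. $\square$

**Proof of Theorem 1.** By (2), $|\mathbf w^0-\mathbf w_*|_H\le R_0$. Proposition 1 and induction give $|\mathbf w^k-\mathbf w_*|_H\le R_k$. The final expected gap is therefore at most $\beta R_K^2/2\le\epsilon$. Stage $k$ makes $O(\gamma^{-4}\Gamma_\theta(1+\sigma^2/R_{k-1}^2))$ calls. Sum over $k$ and apply (4). $\square$

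## C. Proof of Proposition 2

The cost $\lceil\Gamma_\theta/\delta^4\rceil$ is $O_\beta(\Lambda^{12}\Gamma)$ by (4). We show that the time average of the iterates inherits the inequality of Lemma 1.

Keep the notation of Supplement B, and put $S=|\mathbf v|+|\mathbf x_0|+\sigma$. By (6), $|\mathbf x|\le8S/\gamma$. Write

$$\overline{\mathbf e}=\Pi\mathbf e,\qquad\mathbf e^\circ=\mathbf e-\overline{\mathbf e},\qquad\mathbf a=\mathbf v-\overline{\mathbf e}.$$

Then (5) becomes

$$\mathbf x-\boldsymbol\rho=\mathbf a-(I-\Pi)\Psi\mathbf e^\circ,\qquad\boldsymbol\rho=(I-\Psi)(\mathbf x_0-\mathbf v+\overline{\mathbf e})-\Psi\boldsymbol\xi-\Pi\Psi\mathbf e^\circ.\tag{7}$$

Since $\Pi\Psi\mathbf e^\circ=\Pi(\Psi-I)\mathbf e^\circ$ and $s_1\ge\gamma/2$, Lemma 2 gives

$$|\boldsymbol\rho|\le(\delta/s_1)(S+3|\mathbf x|)\le50\delta S/\gamma^2.$$

The sequences $\mathbf a$ and $(I-\Pi)\Psi\mathbf e^\circ$ are orthogonal. Hence

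$$|\mathbf x|^2-2|\mathbf x||\boldsymbol\rho|\le|\mathbf a|^2+\frac{|\mathbf e|^2-|\overline{\mathbf e}|^2}{s_1^2}\le|\mathbf a|^2+|\mathbf x|^2-\frac{|\overline{\mathbf e}|^2}{s_1^2}.$$

It follows that $|\mathbf v-\mathbf a|=|\overline{\mathbf e}|\le s_1|\mathbf a|+\sqrt{2|\mathbf x||\boldsymbol\rho|}$. Also $|\Pi\mathbf x-\mathbf a|\le|\boldsymbol\rho|$ by (7). By the choice of $\delta$,

$$|\mathbf v-\Pi\mathbf x|\le s_1|\Pi\mathbf x|+\Big(\frac{100\delta}{\gamma^2}+\sqrt{\frac{800\delta}{\gamma^3}}\Big)S\le s_1|\Pi\mathbf x|+\nu S.$$

Let $\hat{\mathbf z}=H^{-1/2}\mathbf z=\mathbf v/M$ and $\hat{\mathbf p}=H^{1/2}\mathbf p=(\Pi\mathbf x-\mathbf x_0)/M$. Put $\mu=1/(8\beta)$, so that $49\nu\le\mu$ and $s_1\le1-\mu$. Since $(R+\sigma)/M=\nu R$,

$$|\hat{\mathbf z}-\hat{\mathbf p}|\le s_1|\hat{\mathbf p}|+\nu(|\hat{\mathbf z}|+3R)\le(1-\mu)|\hat{\mathbf p}|+\mu\max\{|\hat{\mathbf z}|,R/16\}.$$

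The triangle inequality gives the first claim, because $(1+\mu)/\mu\le9\beta$.

If $|\hat{\mathbf z}|\ge R/16$, convexity of the square gives $|\hat{\mathbf z}-\hat{\mathbf p}|^2\le(1-\mu)|\hat{\mathbf p}|^2+\mu|\hat{\mathbf z}|^2$. Thus $2\,\mathrm E\langle\mathbf z,\mathbf p\rangle\ge\frac78|\hat{\mathbf z}|^2$, which proves the second claim. $\square$

## D. Proof of Theorem 2

We show that STAGE turns $|\mathbf w_0-\mathbf w_*|_H\le R$ into the same bound with $R/2$. It makes $O_\beta(m+\Lambda^{12}\Gamma)$ calls, so the theorem then follows by summing as in Theorem 1.

We use the following regret bound (Duchi et al., 2011). For linear losses $h_1,\dots,h_m$ on a box $[-B,B]^{k-1}$, diagonal ADAGRAD with coordinate step sizes $\sqrt2B/\|h_{1:t,i}\|_2$ has regret at most $2\sqrt2B\sum_i\|h_{1:m,i}\|_2$. Here $h_{t,i}=-\langle\mathbf g_t,\mathbf p_i\rangle$, and $\mathbf w_t,\mathbf g_t$ for $1\le t\le m$ denote the queries and answers of the current round.

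**Step 1: one round.** Put $Z=4\beta^{3/2}R$. We prove $|\mathbf z_k|_{H^{-1}}\le Z$ by induction on $k$. If it holds for earlier rounds, Proposition 2 gives $|\mathbf p_i|_H\le9\beta Z$ for $i<k$.

Every query of round $k$ lies within $H$-distance

$$U=\|\mathbf w_0-\mathbf w_*\|_H+B\sum_{i<k}\|\mathbf p_i\|_H$$

of $\mathbf w_*$, and $\mathrm EU^2=O_\beta(R^2)$. Conditionally on earlier rounds, (3) bounds the expectation of $\|h_{1:m,i}\|_2$ by $\|\mathbf p_i\|_H\sqrt{m\tilde\kappa(U^2+\sigma^2)}$. By Cauchy–Schwarz, the expected average regret is

$$O_\beta\big(R\sqrt{\tilde\kappa(R^2+\sigma^2)/m}\big).$$

The averaged oracle noise in $\mathbf z_k$ has $|\cdot|_{H^{-1}}$-norm $O_\beta(\sqrt{\tilde\kappa(R^2+\sigma^2)/m})$. Choose $c_\beta$ so that these two quantities are at most $R^2/32$ and $R$, respectively.

Let $\Delta_k=\frac1m\sum_t\mathrm E[F(\mathbf w_t)-F_*]$. Let $\mathbf y=\mathbf w_0-\sum_{i<k}a_i\mathbf p_i$ be any feasible point determined before round $k$. Then $\frac1m\sum_t\mathrm E\langle\mathbf g_t,\mathbf w_t-\mathbf y\rangle\le R^2/32$. The subgradient inequality, applied at $\mathbf y$ and at $\mathbf w_*$, gives

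$$\Delta_k\le\mathrm E[F(\mathbf y)-F_*]+R^2/32,\tag{8}$$

$$\Delta_k\le\mathrm E\langle\mathbf z_k,\mathbf y-\mathbf w_*\rangle+R^2/32.\tag{9}$$

Taking $\mathbf y=\mathbf w_0$ in (8) gives $\Delta_k\le\beta R^2$. By Lemma 1 and (2),

$$|\mathbf z_k|_{H^{-1}}\le2\beta\sqrt{2\Delta_k}+R\le Z.$$

This closes the induction.

**Step 2: some round succeeds.** Suppose that $\Delta_k\ge3R^2/32$ for every $k$. Taking $\mathbf y=\mathbf w_0$ in (9) and averaging over a block $I$ gives $\mathrm E\langle\mathbf z_I,\mathbf w_0-\mathbf w_*\rangle\ge R^2/16$. Hence $|\mathbf z_I|_{H^{-1}}\ge R/16$.

Let $I$ and $J$ be left and right siblings in the dyadic tree on $\{1,\dots,2^D\}$. Then $I=I_k$ for $k=\max I$, and $\mathbf p_k$ is available in every round of $J$. Apply (9) in those rounds with $\mathbf y=\mathbf w_0-B\mathbf p_k$ to get

$$\mathrm E\langle\mathbf z_J,\mathbf p_k\rangle\le ZR/B=R^2/1536\le\tfrac16|\mathbf z_I|_{H^{-1}}^2.$$

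Proposition 2 gives $\mathrm E\langle\mathbf z_I,\mathbf p_k\rangle\ge\frac13|\mathbf z_I|_{H^{-1}}^2$ and $|\mathbf p_k|_H\le9\beta|\mathbf z_I|_{H^{-1}}$. By Cauchy–Schwarz,

$$|\mathbf z_I-\mathbf z_J|_{H^{-1}}\ge\frac{|\mathbf z_I|_{H^{-1}}}{54\beta}\ge\frac R{864\beta}.$$

The parallelogram identity now gives

$$|\mathbf z_{I\cup J}|_{H^{-1}}^2\le\tfrac12|\mathbf z_I|_{H^{-1}}^2+\tfrac12|\mathbf z_J|_{H^{-1}}^2-\frac{R^2}{(1728\beta)^2}.$$

After $D$ levels, the squared norm at the root is at most $Z^2-DR^2/(1728\beta)^2<0$. This is a contradiction.

**Step 3: the output.** Some round $k$ therefore has $\Delta_k<3R^2/32$. If $k<2^D$, then $\overline{\mathbf w}_k$ is feasible in the last round, and we can use it in (8). In either case $\Delta_{2^D}\le R^2/8$. Convexity and (2) give $|\overline{\mathbf w}_{2^D}-\mathbf w_*|_H\le R/2$. $\square$

## E. Proof of Theorem 3

We prove the exponential bound first. We take $\lambda=1$ and rescale at the end. Choose $\beta'\in(1,\beta)$ so close to $\beta$ that $\alpha'=\alpha(\beta')$ satisfies $\chi^{1/\alpha'}\ge\chi^{1/\alpha}/2$. Put

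$$q=\frac{\chi^{1/\alpha'}-1}{\chi^{1/\alpha'}+1}.$$

Since $\chi^{1/\alpha'}\ge2$, we have $\log(1/q)\le8\chi^{-1/\alpha}$.

**Step 1: a metric and its projections.** Identify a real sequence $y\in\ell^2$ with $y(\zeta)=\sum_{i\ge0}y_i\zeta^i$. Integrals are over the unit circle with normalized measure. Define

$$\|y\|_\circ^2=(1-q)^{-\alpha'}\int|y(\zeta)|^2\,|1-q\zeta|^{\alpha'}.$$

Then $\|y\|_2^2\le\|y\|_\circ^2\le\chi\|y\|_2^2$. Let

$$u=\sqrt{1-q^2}\,(1,q,q^2,\dots),\qquad Q_jy=(y_0,\dots,y_j,qy_j,q^2y_j,\dots).$$

The map $Q_j$ reads only the coordinates $0,\dots,j$. It fixes $u$ and every sequence supported on $\{0,\dots,j-1\}$.

**Lemma 3.** *For all $j$ and $y$, $\|Q_jy\|_\circ^2\le\beta'\|y\|_\circ^2$.*

*Proof.* Let $y'=Q_jy$ and $y''=y-y'$. Then $f_1=(1-q\zeta)y'$ is a polynomial of degree at most $j$, while $f_2=(1-q\zeta)y''$ contains only powers above $j$. The function $\Theta=(1-q\zeta)^{\alpha'-2}$ is bounded and analytic in the disc. Therefore $\int\overline{f_1}f_2\Theta=0$.

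Put $\phi=(2-\alpha')\pi/2$, so that $\cos^2\phi=1/\beta'$. Since $|\arg\Theta|\le\phi$, we have $\big||\Theta|-\Theta\cos\phi\big|\le|\Theta|\sin\phi$. By Cauchy–Schwarz,

$$|\langle y',y''\rangle_\circ|=(1-q)^{-\alpha'}\Big|\int\overline{f_1}f_2\big(|\Theta|-\Theta\cos\phi\big)\Big|\le\sin\phi\,\|y'\|_\circ\|y''\|_\circ.$$

It follows that $\|y'+y''\|_\circ^2\ge\cos^2\phi\,\|y'\|_\circ^2$. $\square$

**Step 2: the function.** Let $N=T+1$, and let $\mathcal X\subset\ell^2$ be spanned by $u$ and the first $N$ coordinate vectors. Those vectors and the normalized tail of $u$ form an orthonormal basis of $\mathcal X$. Let the isometry $V:\mathcal X\to\mathbb R^d$ send this basis to a uniformly random orthonormal family $\mathbf v_0,\dots,\mathbf v_N$.

Let $P_j$ project onto the orthogonal complement of $\mathbf v_0,\dots,\mathbf v_{j-1}$. Set

$$\mathbf w_*=Vu,\qquad\|\mathbf y\|_H^2=\|V^\top\mathbf y\|_\circ^2+\|P_{N+1}\mathbf y\|_2^2,\qquad n_*(\mathbf w)=\|\mathbf w-\mathbf w_*\|_H.$$

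Then $I\preceq H\preceq\chi I$ and $\|\mathbf w\|_2\le1+n_*(\mathbf w)$.

Fix $0<\varepsilon<q^N/4$ with $(1+N\varepsilon)\sqrt{\beta'}<\sqrt\beta$. The parameter $\tau>0$ will be sufficiently small. The constants in $O(\tau)$ below do not depend on $d$, $V$ or $\mathbf w$. Define the convex function

$$W(\mathbf w)=\max\big\{\langle\mathbf h,\mathbf w\rangle:\ \|\mathbf h\|_2\le1,\ |\langle\mathbf h,\mathbf v_i\rangle|\le\tau\ \text{ for }0\le i\le N\big\}.$$

It satisfies $0\le W(\mathbf w)-\|P_{N+1}\mathbf w\|_2\le\tau\sqrt{N+1}\,\|\mathbf w\|_2$. For $0\le j<N$, let

$$n_j(\mathbf w)=\big(\|Q_jV^\top\mathbf w-u\|_\circ^2+W(\mathbf w)^2\big)^{1/2},\qquad\Phi_j=\big(1+(N-j)\varepsilon\big)n_j-\varepsilon^2.$$

Finally, let

$$F=\tfrac12\max\{n_*,\Phi_0,\dots,\Phi_{N-1}\}^2.$$

This function is convex, and $F\ge n_*^2/2$. Since $Q_ju=u$, Lemma 3 gives $n_j\le\sqrt{\beta'}\,n_*+O(\tau)(1+n_*)$. For small $\tau$, it follows that $\Phi_j\le\sqrt\beta\,n_*$ everywhere. So (2) holds with $F_*=0$, and $F(0)\le\beta\chi/2$.

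**Step 3: what a query reveals.** For $j<N$, call $\mathbf w$ *$j$-generic* if

$$|\langle\mathbf w,\mathbf v_i\rangle|\le\tau\|P_j\mathbf w\|_2\qquad\text{for all }j\le i\le N.$$

For such a point, $V^\top\mathbf w$ is within $O(\tau)\|\mathbf w\|_2$ of a sequence supported on $\{0,\dots,j-1\}$. The tail of $u$ from coordinate $j$ has norm $q^j$. Hence $n_*\ge q^j-O(\tau)(1+n_*)$, and for small $\tau$,

$$n_*(\mathbf w)\ge q^j/2.\tag{10}$$

In particular, $\|\mathbf w\|_2\le(1+2q^{-N})n_*(\mathbf w)$.

For $i\ge j$, the map $Q_i$ fixes sequences supported on $\{0,\dots,j-1\}$. Therefore $n_i(\mathbf w)=(1+O(\tau))\,n_*(\mathbf w)$ for $j\le i<N$. For small $\tau$ we obtain, at $\mathbf w$,

$$\Phi_j-\Phi_i\ge\varepsilon n_*/2>0\quad(i>j),\qquad\Phi_j-n_*\ge\varepsilon n_*/2-\varepsilon^2>0.$$

So the maximum defining $F(\mathbf w)$ is attained among $\Phi_0,\dots,\Phi_j$.

Next, drop the constraints with $i\ge j$ from the definition of $W(\mathbf w)$, and let $\mathbf h$ be the maximizer of least norm. Then $P_j\mathbf h$ is a multiple of $P_j\mathbf w$ with norm at most one. By genericity, $\mathbf h$ satisfies the dropped constraints. Thus $W(\mathbf w)=\langle\mathbf h,\mathbf w\rangle$ and $\mathbf h\in\partial W(\mathbf w)$.

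Applying the chain rule with this $\mathbf h$ to the first active $\Phi_i$ gives a subgradient of $F$ that is computed from $\mathbf w,\mathbf v_0,\dots,\mathbf v_j$ alone. Let $F'(\mathbf w)$ be this subgradient for the least $j$ such that $\mathbf w$ is $j$-generic. If there is no such $j$, let it be the subgradient of least norm.

If $\mathbf w$ is $k$-generic and $j\le k$, the conditions for $j$-genericity with $i\ge k$ hold automatically, because $\|P_j\mathbf w\|_2\ge\|P_k\mathbf w\|_2$. So on $k$-generic points, both the least index and $F'(\mathbf w)$ are determined by $\mathbf w,\mathbf v_0,\dots,\mathbf v_k$.

**Step 4: the oracle.** Put $p=4\beta^2/\tilde\kappa\le1$. The oracle returns $F'(\mathbf w)/p$ with probability $p$, and $0$ otherwise. By Lemma 1 and $H\preceq\chi I$, it satisfies (3) with $\sigma=0$, and hence with any $\sigma$. It is exact when $p=1$.

Condition on the algorithm's randomness and on which calls are answered. Both are independent of $V$. Let $A\le T$ be the number of answered calls, and number them $0,\dots,A-1$. Give the output the number $A$.

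Consider the simulated run in which answered call $k$ is treated as $k$-generic, so that its answer uses only $\mathbf v_0,\dots,\mathbf v_k$. In that run, point $k$ depends only on $\mathbf v_0,\dots,\mathbf v_{k-1}$. Given these vectors, each later $\mathbf v_i$ is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality, the probability that some point $k$ is not $k$-generic is at most

$$\frac{(N+1)^2}{\tau^2(d-N)},$$

which is at most $1/2$ for large $d$.

Outside this event the simulated and true runs coincide, and (10) gives $F(\widehat{\mathbf w})\ge q^{2A}/8$. By Jensen's inequality,

$$\mathrm E\,F(\widehat{\mathbf w})\ge\tfrac1{16}\mathrm E\,q^{2A}\ge\tfrac1{16}q^{2pT}\ge\tfrac1{16}\exp(-64\beta^2T/\Gamma).$$

The same bound therefore holds for some fixed $V$. Now replace $F(\mathbf w)$ by $r^2F(\sqrt\lambda\,\mathbf w/r)$ with $r^2=2\epsilon_0/(\beta\chi)$, and replace $H$ by $\lambda H$. This preserves (2) and (3), makes the initial gap at most $\epsilon_0$, and proves the exponential bound.

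**Step 5: the statistical term.** Assume $\sigma>0$. Take $d=1$, $H=\lambda$ and $F(w)=\frac\lambda2(w-w_*)^2$, where

$$w_*=\pm r/\sqrt\lambda,\qquad r^2=\min\{2\epsilon_0,\ \tilde\kappa\sigma^2/(4T)\}.$$

Add $\mathcal N(0,\lambda\tilde\kappa\sigma^2)$ noise to the derivative. Then (2), (3) and $F(0)\le\epsilon_0$ hold.

The two transcripts have Kullback–Leibler divergence $2Tr^2/(\tilde\kappa\sigma^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For one of the two signs, therefore, $\widehat w\,w_*\le0$ with probability at least $1/4$. The expected gap is then at least

$$\frac{r^2}8=\min\Big\{\frac{\epsilon_0}4,\frac{\tilde\kappa\sigma^2}{32T}\Big\}.$$

Choosing the harder of the two instances completes the proof. $\square$
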